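# Optimal Dropping Thresholds at All Arrival Rates for Deadline Queues under Infrequent Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time M/M/1 queue in which packets share a hard deadline $D$ and can be dropped, from the head, only when an arrival occurs. Farahvash and Tang located the boundary between dropping and keeping at arrival rate zero, and computed it at positive arrival rates for $D=2,3$. We prove that for every deadline, arrival rate and non-trivial state, the optimal action switches exactly once as the service rate grows. The threshold is the unique zero of a function that extends their myopic gain. We give explicit bounds on it that become tight as the arrival probability tends to one, and a closed-form condition for the optimality of EDF under infrequent monitoring. Finally, we show that their conjecture that the boundary curves never cross holds for $D\le4$ and fails for every $D\ge5$.

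## I. Introduction

In a real-time queue, a packet is useful only if it is served before its deadline. When expired packets can be removed at once, the classical policy is Earliest Deadline First (EDF), whose optimality and performance are studied in [3], [4]. When the queue is inspected only occasionally, a packet can expire at the head and waste a service. It can then pay to drop a packet that still has time left.

Farahvash and Tang [1] study this tradeoff in a discrete-time M/M/1 queue with arrival probability $\lambda$, service probability $\mu$ and a common deadline $D$, inspected only at arrivals. They solve the cases $D=2,3$ and simulate $D=4$. In these cases, each non-trivial state has a curve in the $(\lambda,\mu)$ plane below which the head packet should be dropped. For general $D$, their Theorem 1 identifies the point of this curve at $\lambda=0$, and they conjecture that different curves never cross. We are not aware of later progress on either question.

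In this paper, we extend their theorem from $\lambda=0$ to all $\lambda\in[0,1)$ in the same model. For every $D$ and every non-trivial state, we prove that a single continuous curve separates dropping from keeping, and we characterize it (Theorem 1). We determine its behavior at both ends (Theorem 2). We also find, in closed form, when it is optimal to drop only expired packets and when it is optimal to keep only the newest packet (Theorem 3). These results let us settle the conjecture, which is true exactly when $D\le4$ (Theorem 4).

Our proofs propagate inequalities through an iteration, a standard technique in queueing control [5] that is applied to parameter changes in [6]. Obtaining a single sign change from likelihood ratios is an idea from total positivity [7]; see also [8]. The step specific to this problem is to split the marginal value of the head packet into a benefit and a cost to which such ratios apply.

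Section II gives the model and Section III recalls earlier results. Section IV reduces the Markov Decision Process (MDP) to an equation for the marginal value. Section V studies the boundaries, Section VI treats the conjecture, and Section VII concludes.

## II. Problem Formulation

We use the model of [1]. Fix $D\ge2$, $0\le\lambda<1$ and $0<\mu\le1-\lambda$, and put $\nu=1-\lambda-\mu$.

- Independently of other slots, each slot contains an arrival with probability $\lambda$, a service opportunity with probability $\mu$, and neither with probability $\nu$.
- Service is in order of arrival. A packet is on time if it is served within $D$ slots after its arrival.
- Any number of packets can be dropped from the head just after an arrival, and at no other time.

The goal is to maximize the long-run fraction of packets that are on time. As in [1], expired packets are discarded at every arrival, since this can only advance the other packets.

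A packet of age $T_j$ has $r_j=(D-T_j)^+$ slots left. We record the queue, head first, as $x=(r_1,\dots,r_n)$. Let $\mathcal X$ be the set of nondecreasing sequences in $\{0,\dots,D\}$ of length at most $D$ whose positive entries are distinct. It includes the empty queue $\emptyset$.

**Definition.** A nonempty state is *live* if $r_1\ge1$, in which case $r_j\ge j$ for all $j$. A *decision state* is a live state with $r_n=D$. It is *non-trivial* if $n\ge2$.

We use four operations:

- $\sigma x$ deletes the head of $x$.
- $Nx$ replaces each $r_j$ by $(r_j-1)^+$.
- $Sx=\sigma Nx$ is the queue after a service slot.
- $Ax=(Nx,D)$ is the queue after an arrival, before any drop.

Here $\sigma\emptyset=N\emptyset=\emptyset$. For $x\neq\emptyset$, we have $A\sigma x=\sigma Ax$.

## III. Previous Results

This section describes the two policies and the statements that we build on.

### A. Earliest Deadline First (EDF)

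EDF removes a packet at the moment it expires, which is not possible here. Its counterpart, *infrequent EDF*, drops exactly the expired packets at each arrival. It is shown in [1] that this policy can be suboptimal.

### B. Drop Positive Gain Policy (DPGP)

DPGP was introduced in [2] and adapted to discrete time in [1]. It drops the head when this increases the expected number of on-time packets among those present, assuming no later drops. In that calculation, packet $j$ is on time with probability $\mathbf P(\mathrm{Bin}(r_j,\mu)\ge j)$, and a drop replaces $j$ by $j-1$. The increase is therefore

$$
\mathrm{gain}^x(\mu)=\sum_{j=1}^n\binom{r_j}{j-1}\mu^{j-1}(1-\mu)^{r_j-j+1}-1. \tag{1}
$$

### C. The boundaries of the optimal policy

Write $B^x(\lambda)$ for the service rate at which the optimal action in state $x$ changes. Theorem 1 of [1] states that $B^x(0)=\mu^x_{bound}$, a zero of (1). The existence of a single switching point is not proved there for general $D$, and we will not assume it.

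Conjecture 1 of [1] states that, for a fixed $D$, the curves of two distinct non-trivial states never meet at a point with $\lambda<1$ and $\mu\ne1-\lambda$.

## IV. Queue as an MDP

In this section, we express the solution of the MDP through the marginal value of the head packet.

### A. The optimality equation

We observe the queue at the end of each slot, after any drops. The average-reward optimality equation is

$$
g+Q(x)=\lambda H(Ax)+\nu Q(Nx)+\mu\big[\mathbf 1\{x\text{ live}\}+Q(Sx)\big],\qquad x\in\mathcal X, \tag{2}
$$

with $Q(\emptyset)=0$. Here $H(z)$ is the maximum of $Q$ over the suffixes of $z$ that are live or empty, including $z$ itself if it qualifies.

If $(g,Q)$ solves (2), then $g$ is the optimal number of on-time packets per slot [9, Ch. 8]. In a decision state $x$, keeping has value $Q(x)$. Dropping the head, possibly followed by more drops, has value $H(\sigma x)$. We call an action *optimal* if it attains the larger of these values.

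Every stationary policy can reach $\emptyset$ from every state, so it has a unique stationary distribution. Averaging (2) over this distribution shows that the policy earns $g$ if and only if all the actions it takes with positive frequency are optimal.

### B. The marginal value of the head packet

Let $f$ be a function from decision states to $[0,1]$, extended by zero to sequences with an expired head. It will represent the marginal value at the next arrival.

Define the *benefit* $R_f$ by $R_f(\emptyset)=1$, by $R_f(x)=0$ if $r_1=0$, and by

$$
R_f(x)=\lambda f(Ax)+\nu R_f(Nx)+\mu R_f(Sx)\qquad\text{for live }x. \tag{3}
$$

The recursion terminates because $r_n$ decreases, and $0\le R_f\le1$.

Let $p(j,t)=\binom{t-1}{j-1}\mu^j\nu^{t-j}$ for $1\le j\le t$, and $p(j,t)=0$ otherwise. This is the probability that the $j$th service opportunity occurs in slot $t$, before any arrival. Put

$$
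\mathcal L(x)=\{(j,t):1\le j<n,\ r_j<t\le r_{j+1}\}.
$$

These pairs describe a service spent on an expired packet whose successor could still have used it. Define the *cost* and the net value by

$$
C_f(x)=\sum_{(j,t)\in\mathcal L(x)}p(j,t)\big(1-R_f(\sigma^jN^tx)\big),\qquad W_f=R_f-C_f. \tag{4}
$$

Finally, let $\chi(x)=\mathbf 1\{r_1=0<r_2\}$, with $r_2=\infty$ when $n=1$.

**Lemma 1.** *We have $W_f(\emptyset)=1$, and for $x\ne\emptyset$,*

$$
W_f(x)=\lambda f(Ax)+\nu W_f(Nx)+\mu\big[W_f(Sx)-\chi(x)\big]. \tag{5}
$$

*Proof.* For $t\ge2$, we have $p(j,t)=\nu p(j,t-1)+\mu p(j-1,t-1)$. For such $t$, the condition $(j,t)\in\mathcal L(x)$ is equivalent to $(j,t-1)\in\mathcal L(Nx)$. When $j\ge2$, it is also equivalent to $(j-1,t-1)\in\mathcal L(Sx)$. Separating the term $t=1$ in (4) gives

$$
C_f(x)=\nu C_f(Nx)+\mu C_f(Sx)+\mu\chi(x)\big(1-R_f(Sx)\big).
$$

If $x$ is live, then $\chi(x)=0$, and subtracting this from (3) gives (5). If $r_1=0$, then $R_f(x)=R_f(Nx)=f(Ax)=0$ and $\chi(x)R_f(Sx)=R_f(Sx)$, which again gives (5). ∎

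**Lemma 2.** *There is a unique function $W$ on $\mathcal X$ with $W(\emptyset)=1$ and*

$$
W(x)=\lambda F(Ax)+\nu W(Nx)+\mu\big[W(Sx)-\chi(x)\big],\qquad x\ne\emptyset, \tag{6}
$$

*where $F=W^+$ on decision states and $F=0$ on sequences with an expired head. It is continuous in $(\lambda,\mu)$ and equals $W_F$. The iterates $f_0=0$, $f_{m+1}=(W_{f_m})^+$ on decision states increase to $F$.*

*Proof.* We have $W_f(x)=0$ when $r_n=0$. By (5) and induction on $r_n$, the function $W_f$ is continuous and nondecreasing in $f$. Also $-D\le W_f\le1$, since $\sum_tp(j,t)\le1$. Hence the $f_m$ increase to a fixed point $F$, and $W_F$ solves (6).

Suppose that the absolute difference of two solutions is largest at $x\ne\emptyset$. By (6) and $\mu>0$, it is also largest at $Sx$. Repeating this, we reach $\emptyset$, where the difference is zero. This proves uniqueness.

Along a convergent sequence of parameters, every limit point of the bounded solutions solves the limiting equation. Uniqueness therefore gives continuity. ∎

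From now on, $R=R_F$ and $C=C_F$, so that $W=R-C$.

*Remark.* Equation (6) has the form of a stopping problem for a queue without drops. A service with $\chi=1$ costs one, emptying the queue pays one, and stopping is allowed at arrivals. Similar links between marginal values and optimal stopping are classical in singular control [10].

### C. On the equivalence of the two equations

The next lemma shows that if one drop does not help, then further drops do not help either. For live $x$, put

$$
b_j=r_j-j+1\ge1,\qquad \theta(x)=\max\Big\{1,\ \max_{1\le j\le n}\frac{(j-1)\nu}{b_j\mu}\Big\}.
$$

**Lemma 3.** *For every live $x$ with $n\ge2$,*

$$
W(\sigma x)\ge\theta(x)\big(W(x)+\mu\nu^{r_2-1}\big). \tag{7}
$$

*Proof.* Call $f$ *regular* if $f(\sigma z)\ge\theta(z)f(z)$ for all non-trivial $z$. We prove (7) for $W_f$ whenever $f$ is regular. This implies that $(W_f)^+$ is regular. Since $f_0$ is regular, so are all the $f_m$ and their limit $F$, and the lemma follows.

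*The benefit.* We claim that for live $x$ and $1\le j\le n$,

$$
R_f(\sigma x)\ge R_f(x),\qquad \mu b_jR_f(\sigma x)\ge\nu(j-1)R_f(x). \tag{8}
$$

We use induction on $r_n$. Both claims are clear for $n=1$, and the second is clear for $j=1$. Let $n\ge2$ and $y=Nx$. Then $\sigma x$ and $\sigma y$ are live, and

$$
\begin{aligned}
R_f(x)&=\lambda f(Ax)+\nu R_f(y)+\mu R_f(\sigma y),\\
R_f(\sigma x)&=\lambda f(\sigma Ax)+\nu R_f(\sigma y)+\mu R_f(\sigma^2y).
\end{aligned}
$$

The first claim follows term by term. For the second, let $j\ge2$ and $b=b_j$. Apply the induction hypothesis to $y$ at index $j$ and to $\sigma y$ at index $j-1$:

$$
\nu(j-1)R_f(y)\le\mu(b-1)R_f(\sigma y),\qquad
\nu(j-2)R_f(\sigma y)\le\mu bR_f(\sigma^2y).
$$

The first inequality also holds if $y$ is not live, because then $R_f(y)=0$. Consequently,

$$
\begin{aligned}
\nu(j-1)\big[\nu R_f(y)+\mu R_f(\sigma y)\big]
&\le\mu\nu(b+j-2)R_f(\sigma y)\\
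&\le\mu b\big[\nu R_f(\sigma y)+\mu R_f(\sigma^2y)\big].
\end{aligned}
$$

We also have $\nu(j-1)f(Ax)\le\mu(b-1)f(\sigma Ax)\le\mu bf(\sigma Ax)$, by regularity if $Ax$ is live and trivially otherwise. Adding $\lambda$ times this inequality proves (8). Thus $R_f(\sigma x)\ge\theta(x)R_f(x)$.

*The cost.* The sum $C_f(\sigma x)$ is obtained from $C_f(x)$ by deleting the terms with $j=1$ and replacing $p(j,t)$ in the others by

$$
p(j-1,t)=\frac{(j-1)\nu}{(t-j+1)\mu}\,p(j,t)\le\theta(x)p(j,t).
$$

The deleted term $(1,r_2)$ equals $\mu\nu^{r_2-1}$, because the head of $\sigma N^{r_2}x$ has expired. Hence

$$
C_f(\sigma x)\le\theta(x)\big(C_f(x)-\mu\nu^{r_2-1}\big).
$$

Subtracting this from the bound on the benefit gives (7) for $W_f$. ∎

**Lemma 4.** *The unique solution of (2) is*

$$
Q(x)=\sum_{k=0}^{n-1}W(\sigma^kx),\qquad g=\lambda W((D)).
$$

*In a decision state $x$, keeping is optimal if and only if $W(x)\ge0$, and dropping is optimal if and only if $W(x)\le0$.*

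*Proof.* Define $Q$ by this formula. List the live suffixes of a sequence $z$ ending in $D$ by increasing length. By Lemma 3, those with $W\ge0$ form an initial part of the list. Therefore $H(z)$ is the sum of $F$ over the list, and $H(z)-H(\sigma z)=F(z)$.

Let $G(x)$ be the right side of (2). For $x\ne\emptyset$, we obtain

$$
G(x)-G(\sigma x)=\lambda F(Ax)+\nu W(Nx)+\mu\big[W(Sx)-\chi(x)\big]=W(x).
$$

For $n\ge2$, the service term uses $\mathbf 1\{r_1\ge1\}-\mathbf 1\{r_2\ge1\}=-\chi(x)$. For $n=1$, it uses $\mathbf 1\{r_1\ge1\}=W(\emptyset)-\chi(x)$. Since $W(x)=Q(x)-Q(\sigma x)$, the function $G-Q$ is constant. Its value is $G(\emptyset)=\lambda W((D))$, because $W((D))=R((D))>0$. Thus (2) holds.

Any other solution $Q'$ has the same $g$. If $Q-Q'$ is largest at $x$, then by (2) it is largest at $Sx$, and hence at $\emptyset$. So $Q\le Q'$, and by symmetry $Q=Q'$.

If $W(x)\ge0$, then $H(\sigma x)=Q(\sigma x)$, so $Q(x)-H(\sigma x)=W(x)$. If $W(x)<0$, then $Q(x)-H(\sigma x)\le W(x)<0$. This proves the last statement. ∎

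*Remark.* At $\lambda=0$, the solution $Q(x)$ of (2) is the expected number of packets of $x$ served on time. Hence $-W(x)=\mathrm{gain}^x(\mu)$. For $\lambda>0$, the quantity $-W(x)$ extends the gain to include all future arrivals and drops.

## V. MDP Optimization

We now determine how the sign of $W$ depends on the parameters.

### A. Changing the service rate

Fix $\lambda$ and let $0<\mu<\mu'<1-\lambda$. Primes denote quantities at service rate $\mu'$. Put $a=\mu'/\mu>1$ and $c=\nu'/\nu\in(0,1)$. For live $x$, define

$$
\kappa(x)=\max\Big\{1,\ \max_{1\le j\le n}a^jc^{\,r_j-j}\Big\}.
$$

**Lemma 5.** *For every live $x$,*

$$
W'(x)\ge\kappa(x)\big(W(x)+(1-c)C(x)\big). \tag{9}
$$

*Proof.* Suppose that $f$ is regular at rate $\mu$ and that $f'\ge\kappa f$ on decision states. We prove (9) for $W'_{f'}$, $W_f$ and $C_f$. This implies $(W'_{f'})^+\ge\kappa(W_f)^+$. The hypothesis therefore holds for every pair of iterates $(f_m,f'_m)$ and for their limits, which proves the lemma.

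First, $R'_{f'}\ge R_f$ on $\mathcal X$. Indeed, for live $x$ and $y=Nx$, induction on $r_n$ and (8) give

$$
\begin{aligned}
R'_{f'}(x)&\ge\lambda f(Ax)+\nu'R_f(y)+\mu'R_f(\sigma y)\\
&=R_f(x)+(\mu'-\mu)\big[R_f(\sigma y)-R_f(y)\big]\ge R_f(x).
\end{aligned}
$$

Next, we show by induction on $r_n$ that $R'_{f'}(x)\ge KR_f(x)$ for each $K=a^jc^{\,r_j-j}$. Write

$$
R'_{f'}(x)=\lambda f'(Ax)+\nu\,cR'_{f'}(y)+\mu\,aR'_{f'}(\sigma y).
$$

We compare the three terms with those of (3).

1. We have $f'(Ax)\ge(K/c)f(Ax)\ge Kf(Ax)$, by hypothesis if $Ax$ is live and trivially otherwise.
2. We have $cR'_{f'}(y)\ge KR_f(y)$, by induction if $y$ is live and trivially otherwise.
3. We have $aR'_{f'}(\sigma y)\ge KR_f(\sigma y)$. For $j\ge2$, this is the induction hypothesis at index $j-1$. For $j=1$, it follows from $R'_{f'}\ge R_f$ and $K\le a$.

Thus $R'_{f'}(x)\ge\kappa(x)R_f(x)$.

Finally, every $(j,t)\in\mathcal L(x)$ has $t\ge r_j+1$, so

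$$
p'(j,t)=a^jc^{\,t-j}p(j,t)\le c\,\kappa(x)p(j,t).
$$

Since $0\le1-R'_{f'}\le1-R_f$, we get $C'_{f'}(x)\le c\,\kappa(x)C_f(x)$. Subtracting gives (9). ∎

We will also use three estimates. For non-trivial $x$,

$$
R(x)\ge\mu^n,\qquad C(x)\ge\mu\nu^{r_2-1}. \tag{10}
$$

The first follows from $n$ consecutive services in (3), and the second from the term $(1,r_2)$ in (4). If $\lambda>0$, then every state of length $n$ satisfies

$$
R(x)\le\rho^n,\qquad\rho=\mu/\lambda. \tag{11}
$$

To see this, suppose that $f$ satisfies the same bound. Then so does $R_f$, by (3) and the identity $\lambda\rho^{n+1}+\nu\rho^n+\mu\rho^{n-1}=\rho^n$. Since $(W_f)^+\le R_f$, the bound persists along the iteration of Lemma 2.

### B. The boundary at every arrival rate

**Theorem 1.** *Let $D\ge2$, let $x$ be non-trivial, and let $0\le\lambda<1$. The function $\mu\mapsto W(x)$ has exactly one zero $B^x(\lambda)$ in $(0,1-\lambda]$, and $B^x(\lambda)<1-\lambda$. Moreover:*

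*(a) Dropping is the only optimal action in $x$ when $\mu<B^x(\lambda)$. Keeping is the only optimal action when $\mu>B^x(\lambda)$.*

*(b) $B^x$ is continuous on $[0,1)$, and $B^x(0)=\mu^x_{bound}$ is the only zero of (1) in $(0,1)$.*

*(c) If $n\ge3$, then $B^{\sigma x}(\lambda)<B^x(\lambda)$. If $r_1+1<r_2$ and $\hat x=(r_1+1,r_2,\dots,r_n)$, then $B^{\hat x}(\lambda)<B^x(\lambda)$.*

*Proof.* Every $(j,t)\in\mathcal L(x)$ has $t>j$. So at $\mu=1-\lambda$ we have $C(x)=0$, and $W(x)>0$ by (10).

As $\mu\to0$, we have $R(x)=O(\mu^2)$. For $\lambda>0$, this follows from (11). For $\lambda=0$, the benefit is the probability that all $n\ge2$ packets are on time, which is at most $\binom D2\mu^2$. The bound on $C$ in (10) then gives $W(x)<0$ for small $\mu$. By continuity, there is a zero in $(0,1-\lambda)$.

At any such zero, $C(x)>0$. By Lemma 5, $W(x)$ is strictly positive at every larger service rate. The zero is therefore unique, and Lemma 4 gives (a).

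For small $\varepsilon>0$, the value $W(x)$ is negative at $B^x(\lambda)-\varepsilon$ and positive at $B^x(\lambda)+\varepsilon$. These signs persist under small changes of $\lambda$, so $B^x$ is continuous. The rest of (b) follows from $-W(x)=\mathrm{gain}^x(\mu)$ at $\lambda=0$.

For (c), take $\mu=B^x(\lambda)$. Lemma 3 gives $W(\sigma x)>0$, which is the first claim. For the second, we show that

$$
W(\hat x)-W(x)\ge\mu\nu^{r_1}
$$

for all states with $n\ge2$ and $r_1+1<r_2$, by induction on $r_1$. If $r_1=0$, the two instances of (6) differ only in $\chi$, and the difference is $\mu$. If $r_1\ge1$, the service terms agree. The induction hypothesis gives $F(A\hat x)\ge F(Ax)$ and $W(N\hat x)-W(Nx)\ge\mu\nu^{r_1-1}$, which completes the step. ∎

*Remark.* Theorem 1 gives an optimal policy for every deadline. After an arrival, remove the expired packets. Then drop the head as long as the current state $x$ is non-trivial and $\mu<B^x(\lambda)$.

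### C. Small and large arrival rates

Let $w$ and $F^0$ denote $W$ and $F$ at $\lambda=0$, as functions of $\mu$. Set $U(y)=0$ if $y$ is empty or contains only expired packets. Otherwise, define $U$ by the finite recursion

$$
U(y)=F^0(Ay)-w(Ny)+(1-\mu)U(Ny)+\mu U(Sy).
$$

**Theorem 2.** *Let $x$ be non-trivial.*

*(a) As $\lambda\to0$,*

$$
B^x(\lambda)=\mu^x_{bound}-\lambda\,\frac{U(x)}{\partial_\mu w(x)}\bigg|_{\mu=\mu^x_{bound}}+o(\lambda),
$$

*and the denominator is positive.*

*(b) For $0<\lambda<1$, the threshold $B=B^x(\lambda)$ satisfies*

$$
\lambda^{n-1}(2\lambda-1)\le\frac{B^{\,n-1}}{(1-\lambda-B)^{r_1}}\le\lambda^{-r_1-1}. \tag{12}
$$

*In particular, the middle ratio tends to $1$ as $\lambda\to1$.*

*Proof.* (a) Lemma 5 at $\lambda=0$ and $\mu=\mu^x_{bound}$ gives $\partial_\mu w(x)\ge C(x)/(1-\mu)>0$. By (6), the difference $\delta=W-w$ satisfies

$$
\delta(y)=\lambda\big[F(Ay)-W(Ny)\big]+(1-\mu)\delta(Ny)+\mu\delta(Sy).
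$$

It vanishes on empty and fully expired queues, so this recursion has depth at most $D$. Hence $\delta=O(\lambda)$ uniformly in $\mu$. Substituting this estimate in the bracket gives $\delta=\lambda U+O(\lambda^2)$. Thus $w(x)+\lambda U(x)=O(\lambda^2)$ at $\mu=B^x(\lambda)$. Now $w(x)$ is a polynomial in $\mu$, $U(x)$ is continuous, and $B^x(\lambda)\to\mu^x_{bound}$. The expansion follows.

(b) Take $\mu=B$, so that $R(x)=C(x)$. Every $(j,t)\in\mathcal L(x)$ has $t-j\ge r_j+1-j\ge r_1$. Therefore

$$
\mu^n\le C(x)\le\sum_{b\ge r_1}\sum_{j\ge1}p(j,j+b)
=\sum_{b\ge r_1}\frac{\mu\nu^b}{(1-\mu)^{b+1}}
=\frac{\mu\nu^{r_1}}{\lambda(1-\mu)^{r_1}}.
$$

Since $1-\mu\ge\lambda$, this gives the upper bound.

The lower bound is trivial for $\lambda\le1/2$. For $\lambda>1/2$, we have $\mu<1-\lambda<\lambda$. Keeping only the term $(1,r_1+1)$ in (4) and using (11) twice gives

$$
(\mu/\lambda)^n\ge R(x)=C(x)\ge\mu\nu^{r_1}(1-\mu/\lambda).
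$$

Thus $\mu^{n-1}/\nu^{r_1}\ge\lambda^{n-1}(\lambda-\mu)\ge\lambda^{n-1}(2\lambda-1)$. ∎

*Remark.* The curves need not decrease in $\lambda$. By (1), $B^{(1,D)}(0)=1-D^{-1/(D-1)}$, which tends to zero as $D$ grows. On the other hand, (12) gives $B^{(1,D)}(3/4)\ge3/44$ for every $D$. So DPGP can keep a packet that should be dropped.

### D. The two extreme policies

**Theorem 3.** *Let $D\ge2$ and $\lambda>0$.*

*(a) Infrequent EDF is optimal if and only if*

$$
\mu^{D-1}\ge\nu\sum_{k=1}^{D-1}k\mu^{k-1}. \tag{13}
$$

*(b) Keeping only the newest packet at each arrival is optimal if and only if*

$$
\nu^{D-1}\ge\mu\sum_{k=1}^{D-1}k\nu^{k-1}. \tag{14}
$$

*Proof.* (a) For $m\le D$, (3) gives $R(1,\dots,m)=\mu^m$. The pairs in $\mathcal L(1,\dots,m)$ are $(j,j+1)$, and each leads to an expired head. Hence

$$
W(1,\dots,m)=\mu^m-\nu\sum_{j=1}^{m-1}j\mu^j. \tag{15}
$$

So (13) says that $W(1,\dots,D)\ge0$. Infrequent EDF reaches this state after any $D$ consecutive arrivals, so (13) is necessary.

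Conversely, assume (13), that is, $\nu\sum_{k<D}k\mu^{k-D}\le1$. Then $\nu\le2/(D(D-1))$. For $1\le j\le D-2$, it follows that $\nu\le2/((j+1)(j+2))$. We claim that

$$
\sum_{b\ge1}\binom{j+b-1}{b}\nu^b\le(j+1)\nu.
$$

The first term is $j\nu$, and the second is at most $j\nu/(j+2)$. Each later term is at most $(j+2)\nu/3\le2/(3j+3)$ times its predecessor. The terms with $b\ge2$ therefore sum to at most $\nu(3j^2+3j)/(3j^2+7j+2)\le\nu$, which proves the claim.

Any other non-trivial state $x$ has $n\le D-1$, and so

$$
C(x)\le\sum_{j=1}^{n-1}(j+1)\nu\mu^j
\le\mu^n\,\nu\sum_{k=2}^{D-1}k\mu^{k-D}<\mu^n\le R(x).
$$

Thus keeping is optimal in every decision state.

(b) Let $x=(D-1,D)$. Repeated use of Theorem 1(c) shows that $B^x$ lies strictly below every other curve. Dropping is therefore optimal in all non-trivial states when $\mu\le B^x(\lambda)$. When $\mu>B^x(\lambda)$, the policy takes a non-optimal action in $x$, which it meets after any two consecutive arrivals. So it is optimal exactly when $\mu\le B^x(\lambda)$.

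At $\mu=B^x(\lambda)$, the function $F$ vanishes on all non-trivial states. Then (3) and (4) give

$$
R(x)=\sum_{t=2}^Dp(2,t)=\mu^2\sum_{k=1}^{D-1}k\nu^{k-1},\qquad C(x)=\mu\nu^{D-1}.
$$

Hence $\mu\sum_{k<D}k\nu^{k-D}=1$ at the threshold. For fixed $\lambda$, the left side is strictly increasing in $\mu\in(0,1-\lambda)$, and (14) fails at $\nu=0$. This proves (b). ∎

*Remark.* For $D=2$, both conditions give the line $2\mu+\lambda=1$ found in [1]. For $D=3$, they give the highest and lowest curves of [1].

## VI. On the Ordering of the Boundaries

Theorem 1(c) shows that many pairs of curves are ordered. However, the order at $\lambda=0$ is determined by (1), while the order near $\lambda=1$ is constrained by (12). These two orders can disagree.

**Theorem 4.** *Conjecture 1 of [1] holds for $2\le D\le4$ and fails for every $D\ge5$. Specifically, for $D\ge5$ there is a $\lambda\in(0,9/10)$ such that*

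$$
0<B^{(1,D)}(\lambda)=B^{(3,4,D)}(\lambda)<1-\lambda.
$$

In the age notation of [1], these two states are $(D-1,0)$ and $(D-3,D-4,0)$.

*Proof.* For $D=2$, there is only one non-trivial state. The cases $D=3,4$ are proved in Appendix A. Let $D\ge5$, $x=(1,D)$ and $y=(3,4,D)$.

First take $\lambda=0$, $\mu=B^x(0)$ and $q=1-\mu$. By (1), $Dq^{D-1}=1$. Since $D(2/3)^{D-1}\le80/81$ for $D\ge5$, we have $\mu<1/3$. Also,

$$
\binom D2\mu^2q^{D-2}=\frac{(D-1)\mu^2}{2q}\ge2\mu^2(1+\mu+\mu^2).
$$

It follows that

$$
\begin{aligned}
\mathrm{gain}^y(\mu)&=q^3(1+4\mu)+\binom D2\mu^2q^{D-2}-1\\
&\ge\mu(1-7\mu+13\mu^2-2\mu^3)\\
&\ge\mu\Big(1-7\mu+\frac{37}{3}\mu^2\Big)>0,
\end{aligned}
$$

because the last quadratic has discriminant $-1/3$. By Theorem 1, $B^y(0)>B^x(0)$.

Now take $\lambda=9/10$. At $\mu=B^x(\lambda)$, (12) gives $\mu/\nu\ge\lambda(2\lambda-1)=0.72$. At $\mu=B^y(\lambda)$, it gives

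$$
(\mu/\nu)^2\le\nu/\lambda^4\le0.1/0.6561<0.16,
$$

so $\mu/\nu<0.4$. Since $\mu/\nu$ increases with $\mu$, we have $B^y(9/10)<B^x(9/10)$.

By Theorem 1, both curves are continuous and lie strictly between $0$ and $1-\lambda$. They therefore meet as claimed. ∎

*Remark.* Both states occur with positive frequency under an optimal policy near the crossing. There $\mu>B^{(D-1,D)}(\lambda)$, so $(D-1,D)$ is kept. From it, $D-5$ slots without an event followed by an arrival lead to $y$. From $(D)$, $D-2$ such slots followed by an arrival lead to $x$.

## VII. Conclusion

We considered the discrete-time M/M/1 queue with a common deadline and head drops at arrivals. At every arrival rate, each non-trivial state has a single service-rate threshold, and this threshold continuously extends the zero of the DPGP gain. We described the curves at both ends and found when the two extreme policies are optimal. The curves have a fixed order exactly when $D\le4$.

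Equation (6) still involves exponentially many states, and we do not give a polynomial-time algorithm for a general threshold. Whether one exists is a natural question for future work.

## Appendix A: The D=3 and D=4 Cases

Here we complete the proof of Theorem 4. By Theorem 1, to prove $B^x(\lambda)<B^y(\lambda)$ it suffices to show that $W(x)>0$ whenever $W(y)=0$. At any such point, $\mu,\nu>0$.

### A. Values common to both cases

Put $\eta=\lambda W(1,D)^+\ge0$. Equation (6) gives

$$
\begin{gathered}
W(1)=\mu,\qquad W(2)=\eta+\mu(1+\nu),\qquad W(1,2)=\mu(\mu-\nu),\\
W(0,1)=-\mu,\qquad W(0,2)=-\mu(1+\nu-\mu),\\
W(0,0,1)=0,\qquad W(0,0,2)=-\mu^2,\qquad W(0,1,2)=-\mu(1+\mu).
\end{gathered}
$$

One more application of (6) gives

$$
W(1,3)=\mu\big[\eta+\mu-\nu+\nu(2\mu-\nu)\big],\qquad W(0,3)=W(1,3)-\mu. \tag{16}
$$

In particular, $W(1,3)>0$ if $\mu\ge\nu>0$. Also $W(1,3)\le\mu$, since $W(0,3)=-C(0,3)\le0$.

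### B. The case D=3

This order was found in [1], and we include a short proof. Theorem 1(c) gives $B^{(2,3)}<B^{(1,3)}$. If $W(1,2,3)=0$, then (15) gives $\mu^2=\nu(1+2\mu)$. So $\mu>\nu$ and $W(1,3)>0$. Hence $B^{(1,3)}<B^{(1,2,3)}$.

### C. The case D=4

We prove that, for all $\lambda\in[0,1)$,

$$
B^{(3,4)}<B^{(2,4)}<B^{(1,4)}<B^{(2,3,4)}<B^{(1,3,4)}<B^{(1,2,4)}<B^{(1,2,3,4)}.
$$

The first, second and fourth inequalities follow from Theorem 1(c). For the others, put $\zeta=\lambda W(1,2,4)^+$. Equation (6) gives

$$
\begin{aligned}
W(0,1,3)&=-\mu(1+\mu+2\mu\nu-\mu^2),\\
W(0,2,3)&=W(0,1,3)+\mu(\mu-\nu),\\
W(2,3)&=W(1,3)+\mu\nu+\zeta.
\end{aligned}
$$

Substituting these values, (15) and (16) into (6), we obtain

$$
\begin{aligned}
W(1,2,4)&=\mu\big[W(1,3)-\nu(1+\mu+2\mu\nu-\mu^2)\big]\\
&=\mu\big[\mu\eta+\mu^2-\nu(1+2\mu)+3\mu\nu(\mu-\nu)\big],
\end{aligned} \tag{17}
$$

$$
W(1,3,4)=W(1,2,4)+\mu\zeta+\mu\nu(2\mu-\nu), \tag{18}
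$$

$$
W(2,3,4)=\lambda W(1,2,3,4)^++\mu\zeta+\mu\big[\mu\eta+(\mu-\nu)(\mu+\nu+3\mu\nu)\big]. \tag{19}
$$

Since $W(3)=R(3)\ge\mu$, we also have

$$
W(1,4)=\nu W(0,3)+\mu W(3)\ge\nu W(1,3)+\mu(\mu-\nu). \tag{20}
$$

*The sixth inequality.* If $W(1,2,3,4)=0$, then $\mu^3=\nu(1+2\mu+3\mu^2)$ by (15). Thus $\mu>\nu$ and $\mu^2>\nu(1+2\mu)$. The second line of (17) gives $W(1,2,4)>0$.

*The fifth inequality.* If $W(1,2,4)=0$, the first line of (17) gives $W(1,3)>\nu$. Since $W(1,3)\le\mu$, we have $\mu>\nu$. Then $W(1,3,4)>0$ by (18).

*The third inequality.* Suppose that $W(2,3,4)=0$. By the fourth, fifth and sixth inequalities, $W(1,2,4)$ and $W(1,2,3,4)$ are negative. If $W(1,4)\le0$, then $\eta=0$, and (19) forces $\mu=\nu$. But then (16) and (20) give $W(1,4)>0$, a contradiction. Hence $W(1,4)>0$.

All seven curves are therefore strictly ordered, which completes the proof of Theorem 4. ∎
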